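# The Minimax Regret of Streaming PCA with Missing and Corrupted Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming principal component analysis (PCA) when the observed coordinates are drawn from an arbitrary distribution. We bound the regret in terms of a greedy matching of rarely co-observed coordinates, and prove that the bound is minimax optimal, up to a constant, for every distribution that hides a constant fraction of the entries. We also determine the optimal dependence on adversarial noise for exchangeable and for independent observations.

## 1. Introduction

Principal component analysis (PCA) summarizes vectors in $\mathbb R^d$ by the $k$-dimensional subspace that retains the most variance. When the vectors arrive in a stream, a natural measure of performance is the regret against the best subspace in hindsight. With complete and exact observations, the optimal regret after $T\ge k$ rounds has order $\sqrt{kT}$ for $k\le d/2$ (Nie et al., 2013).

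Real streams are seldom complete or exact. Marinov, Mianjy & Arora (2018) analyzed matrix gradient descent (MGD) under both defects. For gradient noise of total size $E$, they proved the regret bound $4\sqrt{kT}+2kE$. When each entry is present with probability $q$, or when $r$ uniformly chosen entries are revealed, their bounds are $\sqrt{kT}$ times a factor that grows with $d$. They asked for lower bounds in these two models.

The closest sharp result is due to Gonen et al. (2016). For i.i.d. data whose entries are present independently with a common probability $q$, they show that the sample complexity is $\Theta(k/(q\epsilon)^2)$. In practice, sensors differ in reliability and fail together. The variance calculation of Gonen et al. then gives regret $\sqrt{kT/p_{\min}}$, where $p_{\min}$ is the smallest probability that two coordinates appear together. A single bad sensor makes this bound vacuous.

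Other work on heterogeneous missingness concerns covariance estimation (Cai & Zhang, 2016; Park et al., 2021) or incoherent spiked models (Zhu et al., 2022). Recent advances in online PCA address linear memory with full observations (Buzaglo et al., 2026) and bandit feedback (Blanchard et al., 2026). We know of no earlier characterization of the regret, or of the distribution-free excess risk, of PCA under a general observation distribution.

Our first contribution is such a characterization. Repeatedly remove the two remaining coordinates that are least likely to appear together, and let $1/w_j$ be that probability at step $j$. If a constant fraction of the entries is missing, the minimax regret has order

$$\min_{0\le m\le k}\Big\{\frac{mT}{k}+\sqrt{T\,(w_{m+1}+\dots+w_k)}\Big\},$$

with no logarithmic factors and however the entries are correlated. Compared with the bound based on $p_{\min}$, this can reduce the number of samples by a factor of order $k^2$, even when $p_{\min}$ is only polynomially small. The matching plays a role like that of graph parameters in learning with feedback graphs (Alon et al., 2015; Esposito et al., 2022).

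Our second contribution is the optimal cost of noise. With full observations it is $\Theta(E)$, which removes a factor $k$ from the bound of Marinov et al. With exchangeable or independent observations, noise adds $w_{m+1}E$ inside the minimum above.

Section 3 treats noisy gradients, Section 4 missing entries, and Section 5 the two together. Section 6 removes the need to know the observation probabilities. Section 7 lists what remains open. All proofs are in the Appendix.

## 2. Notation and Preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$, and $A\circ B$ for the entrywise product. The set of rank-$k$ orthogonal projections is $\mathcal P_k$. Throughout, $d\ge 2k$.

**Online Setting.** A sequence $x_1,\dots,x_T$ with $\|x_t\|\le1$ is fixed in advance. In round $t$ the learner predicts $\widehat P^{(t)}\in\mathcal P_k$. A *mask* $\Omega_t\subseteq[d]$ is then drawn from a distribution $\mu$, independently of the past. Let $\tilde x_t$ be $x_t$ with the entries outside $\Omega_t$ set to zero. The learner receives $\Omega_t$ and

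$$G_t=\tilde x_t\tilde x_t^\top+\mathrm E_t,\qquad \sum_t\min\{1,\|\mathrm E_t\|_2\}\le E .$$

The symmetric noise matrix $\mathrm E_t$ may depend on the history and on $\Omega_t$. The regret is

$$R(T,P)=\sum_{t=1}^T x_t^\top\big(P-\widehat P^{(t)}\big)x_t .$$

The minimax regret $R^*_\mu(T,E)$ is the infimum over learners of the supremum of $\mathbb E[R(T,P)]$ over sequences, noise strategies and $P\in\mathcal P_k$. We omit $E$ when it is zero. Our noiseless lower bounds hold even if the learner receives $\tilde x_t$ itself.

Every $0\preceq P\preceq I$ of trace $k$ is a convex combination of elements of $\mathcal P_k$ (Warmuth & Kuzmin, 2008). If the trace is smaller, we first raise eigenvalues. This gives a random $\texttt{rounding}(P)\in\mathcal P_k$ whose mean is $\succeq P$.

**Stochastic Setting.** Here the $x_t$ are i.i.d. with second moment $C$, and there is no noise. After $T$ rounds the learner outputs one $\widehat P\in\mathcal P_k$. Its excess risk is $\max_{P\in\mathcal P_k}\langle P,C\rangle-\mathbb E\langle\widehat P,C\rangle$.

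**The greedy matching.** Let $p_{il}=\Pr(i,l\in\Omega)$ and $W_{il}=1/p_{il}\in[1,\infty]$. For $j=1,\dots,k$, choose two distinct unused coordinates that maximize $W_{il}$, and call the maximum $w_j$. Relabel the coordinates so that the $j$-th pair is $\{2j-1,2j\}$. Then $w_1\ge\dots\ge w_k$. Put $w_{k+1}=0$ and

$$S_m=\sum_{j=m+1}^k w_j,\qquad \Gamma_\mu(T,E)=\min_{0\le m\le k}\Big\{\frac{mT}k+\sqrt{TS_m}+w_{m+1}E\Big\}.$$

Indices $m$ with $w_{m+1}=\infty$ are excluded from all such minima.

We call $\mu$ *exchangeable* if it is invariant under permutations of $[d]$. We call it *independent* if the events $\{i\in\Omega\}$ are independent, with arbitrary probabilities $q_i$.

## 3. Streaming PCA with Denoised Gradients

We begin with full observations. A perturbation of spectral norm $\epsilon$ can change the gain of a rank-$k$ projection by $k\epsilon$. The true gradient has rank one, however, so most of such a perturbation can be removed.

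Let $(\lambda_1,v)$ be the top eigenpair of $G_t$, with $\|v\|=1$. Let $\bar\lambda$ be the point of $[0,1]$ nearest to $\lambda_1$, and set $\widehat g_t=\bar\lambda vv^\top$.

**Lemma 3.1.** $\|\widehat g_t-\tilde x_t\tilde x_t^\top\|_*\le4\min\{1,\|\mathrm E_t\|_2\}$.

**Theorem 3.2** (Minimax regret with noisy gradients)**.** Suppose $\Omega=[d]$ always. Run projected gradient ascent on $\{0\preceq P\preceq I,\ \mathrm{Tr}\,P\le k\}$ from $0$, with gradients $\widehat g_t$ and step size $\sqrt{k/T}$, and round each iterate. Then

$$\mathbb E[R(T,P)]\le\sqrt{kT}+4E\qquad\text{for all }P\in\mathcal P_k .$$

Moreover, $R^*_\mu(T,E)=\Theta(\min\{T,\sqrt{kT}+E\})$.

Small average regret therefore needs only $E\ll T$, where the earlier bound needs $E\ll T/k$. Individual errors may also be arbitrarily large.

## 4. Learning with Arbitrarily Distributed Missing Entries

We modify MGD in two ways. First, the $2m$ coordinates of the worst $m$ pairs are included in the subspace outright. For $2m<k$, let $J_m$ be the projection onto these coordinates, and let

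$$\mathcal C_m=\{P:\ 0\preceq P\preceq I-J_m,\ \mathrm{Tr}\,P\le k-2m\}.$$

**Lemma 4.1.** Let $A\succeq0$ with $\mathrm{Tr}\,A\le T$. There is $P^\circ\in\mathcal C_m$ such that $\langle P,A\rangle\le\langle J_m+P^\circ,A\rangle+2mT/k$ for all $P\in\mathcal P_k$.

Second, we move the usual inverse-probability weights (Lounici, 2014) from the gradient to the geometry. Define

$$\langle A,B\rangle_W=\sum_{i,l>2m}W_{il}A_{il}B_{il},$$

and let $\Pi_W$ be the projection onto $\mathcal C_m$ in the associated norm. The matching controls the radius of $\mathcal C_m$ in this norm.

**Lemma 4.2.** We have $W_{il}\le w_{m+1}$ for all $i,l>2m$, and $\|P\|_W^2\le4S_m$ for all $P\in\mathcal C_m$.

**Online Setting.** *Weighted MGD* starts at $P^{(1)}=0$, uses $\eta=2\sqrt{S_m/T}$, and sets

$$\widehat P^{(t)}=\texttt{rounding}\big(J_m+P^{(t)}\big),\qquad P^{(t+1)}=\Pi_W\big(P^{(t)}+\eta\,\widehat g_t\big).\tag{1}$$

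Without noise, $\widehat g_t=\tilde x_t\tilde x_t^\top$. If $2m\ge k$, the algorithm predicts arbitrarily.

**Theorem 4.3** (Weighted MGD regret)**.** Let $E=0$. For every $\mu$ and every $m$ with $w_{m+1}<\infty$, weighted MGD satisfies

$$\mathbb E[R(T,P)]\le \frac{2mT}k+2\sqrt{TS_m}\qquad\text{for all }P\in\mathcal P_k .$$

Hence $R^*_\mu(T)\le2\Gamma_\mu(T)$.

For $\beta\in(0,1)$, call $\mu$ *$\beta$-incomplete* if

$$\Pr\big(i,l\in\Omega\text{ and }|\Omega|>(1-\beta)d\big)\le p_{il}/k^2\qquad\text{for all }i\ne l .$$

Every distribution that reveals at most $(1-\beta)d$ entries per round qualifies. Our main result is that Theorem 4.3 is tight for each such distribution.

**Theorem 4.4** (Minimax regret with missing data)**.**

(a) For every $\mu$,
$$R^*_\mu(T)\ \ge\ \frac1{16}\sum_{j=1}^k\min\Big\{\frac Tk,\sqrt{\frac{Tw_j}k}\Big\}\ \ge\ \frac{\Gamma_\mu(T)}{16\sqrt k}.$$

(b) Suppose $\mu$ is $\beta$-incomplete, or is independent with $\frac1d\sum_iq_i\le1-\beta$. Then, for all $T\ge1$,
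$$c_\beta\,\Gamma_\mu(T)\le R^*_\mu(T)\le2\,\Gamma_\mu(T),$$
where $c_\beta>0$ depends only on $\beta$.

Part (a) uses the two-coordinate construction of Gonen et al. (2016), which gives every pair the same variance. To reach $\Gamma_\mu$, the adversary must give rare pairs more variance. The obstacle is that the learner can then keep both coordinates of those pairs.

Part (b) overcomes this by placing the extra variance in a hyperplane of a larger block of coordinates. The normal direction has little variance, so the learner must still decide whether to keep it. Once an auxiliary coordinate is hidden, the extra variance obscures that decision. Geometrically decreasing scales on the auxiliary coordinates avoid a logarithmic loss.

As an example, take independent sensors with $q_i=i/d$. Then $w_j=d^2/(2j(2j-1))$, and $S_m=\Theta(d^2/(m+1))$ for $m\le k/2$. Thus

$$R^*_\mu(T)=\Theta\Big(\min\big\{T,\ (dT)^{2/3}k^{-1/3},\ d\sqrt T\big\}\Big).$$

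The bound based on $p_{\min}$ has order $d\sqrt{kT}$ and becomes useful only when $T\gg kd^2$. In fact, the average regret is small as soon as $T\gg d^2/k$.

**Stochastic Setting.** Our lower bounds use i.i.d. data, so they also determine the statistical rate.

**Corollary 4.5** (Excess risk with missing data)**.** Under the assumptions of Theorem 4.4(b), the minimax excess risk lies between $c_\beta\Gamma_\mu(T)/T$ and $2\Gamma_\mu(T)/T$. In particular, for excess risk $\epsilon\le c_\beta$, it suffices that $T\ge16S_{\lfloor\epsilon k/4\rfloor}/\epsilon^2$, and it is necessary that $T\ge c_\beta^2S_{\lfloor\epsilon k/c_\beta\rfloor}/\epsilon^2$.

When every $w_j$ equals $q^{-2}$, this is the rate of Gonen et al.

## 5. Learning from Corrupted Partial Observations

Update (1) already uses denoised gradients, so it applies unchanged when entries are both missing and corrupted.

**Theorem 5.1** (Weighted MGD regret with noise)**.** For every $\mu$ and every $m$ with $w_{m+1}<\infty$,

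$$\mathbb E[R(T,P)]\le\frac{2mT}k+2\sqrt{TS_m}+20\sqrt{w_{m+1}S_m}\;E .$$

If $\mu$ is exchangeable or independent, the last term can be replaced by $20\,w_{m+1}E$.

**Theorem 5.2** (Minimax regret with noise and missing data)**.**

(a) If $\mu$ is exchangeable and $p=p_{12}>0$, then, with universal constants,
$$R^*_\mu(T,E)=\Theta\Big(\min\Big\{T,\ \sqrt{\frac{kT}p}+\frac Ep\Big\}\Big).$$

(b) If $\mu$ is independent with $\frac1d\sum_iq_i\le1-\beta$, then $R^*_\mu(T,E)=\Theta(\Gamma_\mu(T,E))$, with constants depending only on $\beta$.

Part (a) covers the three models in Theorems 3.1, 4.2 and 5.2 of Marinov et al., which have $p=1$, $p=q^2$ and $p=\frac{r(r-1)}{d(d-1)}$. In the second model, their factor in front of $\sqrt{kT}$ is at least $d(1-q)/q$, and the optimal factor has order $1/q$. In the third, their factor is at least $(d/r)^2$, and the optimal one has order $d/r$.

## 6. Learning with Unknown Observation Probabilities

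The learner sees the masks, so it can estimate $W$. For $n=1,2,4,\dots$, let rounds $n,\dots,2n-1$ form an epoch. Let $N_{il}$ count the first $n-1$ masks that contain both $i$ and $l$, and set $\widehat W_{il}=n/(1+N_{il})$.

In each epoch, compute the greedy matching of $\widehat W$ and its sums $\widehat S_m$. Choose $\widehat m$ to minimize $mn/k+(n\widehat S_m)^{1/2}$, and restart (1) with $\widehat W$, $\widehat m$ and horizon $n$.

**Theorem 6.1** (Regret with unknown $\mu$)**.** Let $E=0$. For every $\mu$ and $T$, this algorithm satisfies

$$\mathbb E[R(T,P)]=O\Big(\min_{0\le m\le k}\Big\{\frac{mT}k+\sqrt{TS_m}+w_{m+1}\log d\Big\}\Big).$$

The extra term does not grow with $T$. It is dominated by the second term once $T\ge w_{m+1}\log^2d$.

## 7. Discussion

When a constant fraction of the entries is missing, the difficulty of streaming PCA depends on the mask distribution only through $w_1,\dots,w_k$. Adversarial sequences are then no harder than i.i.d. data, up to a constant.

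Several cases remain open. For non-exchangeable distributions outside Theorem 4.4(b), our noiseless bounds may differ by a factor of order $\sqrt k$. For general correlated masks, we do not know whether the noise coefficient can be lowered to $O(w_{m+1})$. We have not treated $k>d/2$.

Finally, weighted MGD stores a $d\times d$ matrix and solves a convex program in each round. Our results therefore do not replace the low-memory guarantees for Oja's algorithm in Marinov et al. It would be interesting to attain $\Gamma_\mu$ with $O(dk)$ memory, perhaps using the random step sizes of Buzaglo et al. (2026).

## Appendix A. Upper Bounds

**Proof of Lemma 3.1.** By Weyl's inequality, the eigenvalues of $G_t$ satisfy $|\lambda_1-\|\tilde x_t\|^2|\le\|\mathrm E_t\|_2$ and $|\lambda_i|\le\|\mathrm E_t\|_2$ for $i\ge2$. Since $\|\tilde x_t\|^2\in[0,1]$, also $|\lambda_1-\bar\lambda|\le\|\mathrm E_t\|_2$. Thus $\|G_t-\widehat g_t\|_2\le\|\mathrm E_t\|_2$.

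It follows that $\widehat g_t-\tilde x_t\tilde x_t^\top$ has spectral norm at most $2\|\mathrm E_t\|_2$, and it has rank at most two. Its nuclear norm is also at most $2$, by the triangle inequality. ∎

**Proof of Lemma 4.1.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the submatrix of $A$ on the coordinates above $2m$. Let $P^\circ$ project onto its top $k-2m$ eigenvectors.

The range of $P$ lies in the orthogonal sum of $\mathrm{range}(J_m)$ and $(I-J_m)\,\mathrm{range}(P)$. The second space has dimension at most $k$, so

$$\langle P,A\rangle\le\langle J_m,A\rangle+\lambda_1+\dots+\lambda_k .$$

These $k$ eigenvalues sum to at most $T$, so the smallest $2m$ of them sum to at most $2mT/k$. ∎

**Proof of Lemma 4.2.** Put $a_i=w_{\min\{\lceil i/2\rceil,k\}}$. If $i<l$, both coordinates were unused at the start of step $\min\{\lceil i/2\rceil,k\}$, so $W_{il}\le a_i$. Also $W_{ii}\le W_{ii'}\le a_i$, where $i'$ is the partner of $i$ if $i\le2k$, and $i'=2k$ otherwise. This proves the first claim and gives $W_{il}\le a_i+a_l$.

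For $P\in\mathcal C_m$ we have $P^2\preceq P$, $0\le P_{ii}\le1$ and $\mathrm{Tr}\,P\le k-2m$. Since $a_i$ is nonincreasing,

$$\|P\|_W^2\le2\sum_{i>2m}a_i(P^2)_{ii}\le2\sum_{i>2m}a_iP_{ii}\le2\sum_{i=2m+1}^ka_i\le4S_m .\qquad∎$$

This proof uses only that $W$ is symmetric with $0<W_{ii}\le W_{il}$. It therefore also applies to $\widehat W$.

**Proof of Theorems 4.3 and 5.1.** The regret never exceeds $T$, so we may assume $2m<k$ and $\eta\le1$. Write $w=w_{m+1}$ and $g_t=x_tx_t^\top$. Lemma 4.1, applied to $\sum_tg_t$, gives a fixed $P^\circ\in\mathcal C_m$ with

$$\mathbb E[R(T,P)]\le\frac{2mT}k+\mathbb E\sum_t\langle D_t,g_t\rangle,\qquad D_t=P^\circ-P^{(t)} .$$

From now on, all matrices are restricted to the coordinates above $2m$. This does not increase any of the norms used.

Since $\Pi_W$ is nonexpansive, $\|D_{t+1}\|_W^2\le\|D_t\|_W^2-2\eta\langle D_t,\widehat g_t\rangle_W+\eta^2\|\widehat g_t\|_W^2$. Summing as in Zinkevich (2003),

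$$\sum_t\langle D_t,\widehat g_t\rangle_W\le\frac{\|P^\circ\|_W^2}{2\eta}+\frac\eta2\sum_t\|\widehat g_t\|_W^2 .\tag{2}$$

Let $\tilde g_t=\tilde x_t\tilde x_t^\top$ and $\Delta_t=\widehat g_t-\tilde g_t$. By Lemma 3.1, $\sum_t\|\Delta_t\|_*\le4E$. Since $\Omega_t$ is independent of $D_t$,

$$\mathbb E\langle D_t,\tilde g_t\rangle_W=\mathbb E\langle D_t,g_t\rangle,\qquad \mathbb E\|\tilde g_t\|_W^2=\|g_t\|_F^2\le1 .$$

Let $\kappa=\max\{\|W\circ(P'-P'')\|_2:P',P''\in\mathcal C_m\}$. Then

$$|\langle D_t,\Delta_t\rangle_W|\le\kappa\|\Delta_t\|_*,\qquad \|\widehat g_t\|_W^2-\|\tilde g_t\|_W^2=\langle\Delta_t,\widehat g_t+\tilde g_t\rangle_W\le2w\|\Delta_t\|_* .$$

Substituting into (2) and using Lemma 4.2,

$$\mathbb E\sum_t\langle D_t,g_t\rangle\le\frac{2S_m}\eta+\frac{\eta T}2+4(\kappa+w)E=2\sqrt{TS_m}+4(\kappa+w)E .$$

It remains to bound $\kappa$. Let $D=P'-P''$, so that $\|D\|_2\le1$.

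- In general, $\|W\circ D\|_F\le\sqrt w\,\|D\|_W\le4\sqrt{wS_m}$. Also $w\le\sqrt{wS_m}$.
- If $\mu$ is exchangeable, $W\circ D$ is $wD$ minus a diagonal matrix of norm at most $w$. So $\kappa\le2w$.
- If $\mu$ is independent, list the values $1/q_i$, $i>2m$, as $v_1\ge v_2\ge\cdots$, so that $w=v_1v_2$. The first row and the first column of $W\circ D$ each have norm at most $w$. The remaining block is $VD'V-\mathrm{diag}((v_i^2-v_i)D_{ii})$, where $V=\mathrm{diag}(v_2,v_3,\dots)$ and $D'$ is the corresponding block of $D$. Its norm is at most $2v_2^2\le2w$. So $\kappa\le4w$. ∎

**Proof of Theorem 3.2.** Here $m=0$ and $\|\cdot\|_W=\|\cdot\|_F$. In (2), use $\|P^\circ\|_F^2\le k$, $\|\widehat g_t\|_F\le1$ and $|\langle D_t,\Delta_t\rangle|\le\|\Delta_t\|_*$. This gives $\sqrt{kT}+4E$. The lower bound is the case $p=1$ of Theorem 5.2(a), proved below. ∎

## Appendix B. Lower Bounds

Let $M_j=e_{2j-1}e_{2j}^\top+e_{2j}e_{2j-1}^\top$. We use a version of Assouad's method (see Tsybakov, 2009).

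**Lemma B.1.** Let $\sigma$ be uniform on $\{\pm1\}^n$. Given $\sigma$, let the data be i.i.d. in the unit ball with second moment $C_\sigma=C_0+\sum_j\sigma_j\vartheta_jM_j$, where $\vartheta_j\ge0$. Suppose the law $Q_\sigma$ of the $T$ observations does not depend on the learner. Let $\tau_j$ be the average over $\sigma$ of the total variation distance between $Q_\sigma$ and the law with $\sigma_j$ flipped.

Suppose each $P_\sigma\in\mathcal P_k$ maximizes $\langle P,C_0\rangle$, and $\mathbb E[\sigma_j\langle P_\sigma,M_j\rangle]\ge\gamma$ for all $j$. Then every estimate $\widehat P\in\mathcal P_k$ satisfies

$$\mathbb E\langle P_\sigma-\widehat P,C_\sigma\rangle\ge\sum_j\vartheta_j(\gamma-\tau_j),$$

and the minimax regret is at least $T$ times the right side.

*Proof.* The $C_0$ term is nonnegative. Since $|\langle\widehat P,M_j\rangle|\le1$, pairing each $\sigma$ with its flip gives $\mathbb E[\sigma_j\langle\widehat P,M_j\rangle]\le\tau_j$. This proves the first claim. Apply it to each $\widehat P^{(t)}$, which is independent of $x_t$ given $\sigma$, and sum over $t$. ∎

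### B.1. Proof of Theorem 4.4(a)

Fix $b_1,\dots,b_k\in[0,1]$. Draw $j$ uniformly from $[k]$ and a uniform sign $\varepsilon$. With probability $b_j$, set $\xi=\sigma_j$ and call the round *biased*. Otherwise let $\xi$ be a uniform sign. Output

$$x=\varepsilon(e_{2j-1}+\xi e_{2j})/\sqrt2 .\tag{3}$$

Then $C_0$ is $1/(2k)$ times the projection onto the first $2k$ coordinates, and $\vartheta_j=b_j/(2k)$. Let $P_\sigma$ project onto the span of the vectors $e_{2j-1}+\sigma_je_{2j}$. This gives $\gamma=1$.

An observation depends on $\sigma_j$ only if pair $j$ is drawn and both its coordinates are seen. This has probability $1/(kw_j)$. Choose $b_j=\frac14\min\{1,\sqrt{kw_j/T}\}$. The Kullback–Leibler divergence caused by flipping $\sigma_j$ is

$$\frac T{kw_j}\,b_j\log\frac{1+b_j}{1-b_j}\le\frac{4Tb_j^2}{kw_j}\le\frac14 .$$

Pinsker's inequality gives $\tau_j\le1/2$, so the regret is at least $T\sum_jb_j/(4k)$. This is the first inequality.

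For the second, let $m$ count the indices with $kw_j\ge T$. The sum in the theorem equals $mT/k+\sqrt{T/k}\sum_{j>m}\sqrt{w_j}$, which is at least $\Gamma_\mu(T)/\sqrt k$. ∎

### B.2. Proof of Theorem 4.4(b)

We first allocate signal strengths to the pairs.

**Lemma B.2.** There are $1/k\ge\theta_1\ge\dots\ge\theta_k>0$ with $\sum_jT\theta_j^2/w_j\le1$ and $T\sum_j\theta_j\ge\Gamma_\mu(T)/2$.

*Proof.* If $\theta_j\equiv1/k$ is feasible, use it, since $\Gamma_\mu(T)\le T$. Otherwise set $\theta_j=\min\{1/k,\nu w_j\}$, with $\nu>0$ chosen so that $\sum_jT\theta_j^2/w_j=1$.

Put $Z=T\sum_j\theta_j$. Since $\theta_j/w_j\le\nu$, we have $\nu Z\ge1$. If $m$ of the $\theta_j$ equal $1/k$, then $Z=mT/k+\nu TS_m$. Hence $Z\ge mT/k$ and $Z^2\ge TS_m$. ∎

Let $H(Q,Q')^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ denote the squared Hellinger distance. The metric $H$ dominates total variation and cannot increase under a measurable map. Its square is jointly convex, and is subadditive over product measures. We write $H$ of two random variables for $H$ of their laws.

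**Lemma B.3.** Let $\zeta$ have density $f=\phi^4$, where $\phi(z)=c\max\{0,1-z^2\}$ and $c$ normalizes $f$. Let $\varepsilon$ be an independent uniform sign. There is a universal $C_1$ with $H(\zeta+\varepsilon h,\zeta)\le C_1h^2$ for all $h\ge0$.

*Proof.* Since $H\le\sqrt2$, we may assume $h\le1$. Put $\psi=\phi^2$, and use subscripts $\pm$ for evaluation at $z\pm h$. The derivative of $\psi$ is Lipschitz, so $|(\psi_++\psi_-)/2-\psi|=O(h^2)$. Since $\phi$ is Lipschitz,

$$0\le\sqrt{\frac{\psi_+^2+\psi_-^2}2}-\frac{\psi_++\psi_-}2\le\frac{(\psi_+-\psi_-)^2}{4(\psi_++\psi_-)}\le\frac{(\phi_+-\phi_-)^2}2=O(h^2),$$

with $0/0=0$. So the square roots of the two densities differ by $O(h^2)$ everywhere. Both vanish outside $[-2,2]$. ∎

Now assume that $\mu$ is $\beta$-incomplete. All constants below depend only on $\beta$.

**Step 1: the blocks.** Define $\rho\in(0,1)$ by $\rho^8=1-\beta/2$. Fix $c_1\in(0,\beta/2]$ so small that

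$$3c_1+\frac{c_1\log(2/c_1)}{2\log(1/\rho)}\le1 .$$

If $k<1/c_1$, part (a) already gives the result. Otherwise let $n=\lfloor c_1k\rfloor\ge c_1k/2$. Take $\theta_j$ from Lemma B.2, and for $j\le n$ set

$$\alpha_j=\frac14\Big(\frac1k+\frac{T\theta_j^2}{w_j}\Big).$$

Then $4k\alpha_j\ge1$ and $\sum_{j\le n}\alpha_j\le1/2$. Let $s_j$ be the least integer $s\ge0$ with $4k\alpha_j\rho^{2s}\le1$. By minimality,

$$\rho^{-4s_j}\le4k^2\rho^{-4},\qquad s_j\le1+\frac{\log(4k\alpha_j)}{2\log(1/\rho)} .\tag{4}$$

Concavity gives $\sum_{j\le n}\log(4k\alpha_j)\le n\log(2k/n)\le c_1k\log(2/c_1)$. Therefore $\sum_{j\le n}(s_j+2)\le k$.

Choose distinct *auxiliary coordinates* $i(j,l)$, for $j\le n$ and $0\le l<s_j$, uniformly at random from $\{2n+1,\dots,d\}$. They are chosen once and may be revealed to the learner. Block $B_j$ consists of pair $j$ and its auxiliary coordinates. The blocks are disjoint and have total size at most $k$. Let $U$ be a set of $2k$ coordinates containing them, and let $I_U$ be the projection onto $U$.

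**Step 2: the distribution.** Let $\delta\in(0,1/4]$ be a constant fixed in Step 4, and put $h_j=\sqrt{\delta\theta_j/\alpha_j}\le1$. Within block $j$, write $s=s_j$ and $v_\pm=e_{2j-1}\pm e_{2j}$. Let $\zeta',\zeta_0,\dots,\zeta_s$ be independent with density $f$, and let $\varepsilon$ be an independent uniform sign. Define

$$Y_j=\zeta'v_-+\sum_{l<s}\zeta_l\big(\rho^lv_++\rho^{l/2}e_{i(j,l)}\big),\qquad X_j=Y_j+\rho^s\zeta_sv_++\varepsilon h_jv_{\sigma_j}.$$

Summing geometric series gives $\|X_j\|\le K$, for a constant $K\ge2$ that does not depend on $\delta$. With $N_j=\alpha_j\mathbb E[Y_jY_j^\top]$,

$$\alpha_j\mathbb E[X_jX_j^\top]=N_j+F_j+\sigma_j\delta\theta_jM_j,$$

where

$$F_j=\alpha_j\rho^{2s}\mathbb E[\zeta_s^2]\,v_+v_+^\top+\delta\theta_j\big(e_{2j-1}e_{2j-1}^\top+e_{2j}e_{2j}^\top\big).$$

The $F_j$ have disjoint supports, and $\|F_j\|_2\le\frac1{2k}+\frac1{4k}$. So $F=I_U/k-\sum_jF_j$ is positive semidefinite, with trace in $(0,2]$.

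Let $\alpha_0=1-\sum_{j=1}^n\alpha_j\ge1/2$. Let $X_0$ be an eigenvector of $F$, drawn with probability proportional to its eigenvalue and scaled to squared length $\mathrm{Tr}\,F/\alpha_0\le4$. Then $\alpha_0\mathbb E[X_0X_0^\top]=F$, and the law of $X_0$ does not depend on $\sigma$.

The data point is $x=X_j/K$ with probability $\alpha_j$, for $0\le j\le n$. It lies in the unit ball, and

$$K^2C_\sigma=\frac{I_U}k+\sum_jN_j+\delta\sum_j\sigma_j\theta_jM_j .$$

**Step 3: the comparator.** The vector

$$u_j=\tfrac12v_+-\sum_{l<s}\rho^{l/2}e_{i(j,l)}$$

is always orthogonal to $Y_j$, so $N_ju_j=0$. Also $u_j^\top M_ju_j=1/2$ and $\|u_j\|^2\le\frac3{2(1-\rho)}$.

Let $P_\sigma$ contain all of $\mathbb R^{B_j}$ if $\sigma_j=1$, and only $\mathbb R^{B_j}\cap u_j^\perp$ if $\sigma_j=-1$. Complete it to rank $k$ with coordinates of $U$ outside the blocks, of which there are at least $k$.

Then $\langle P_\sigma,I_U\rangle=k$ and $\langle P_\sigma,N_j\rangle=\mathrm{Tr}\,N_j$, so $P_\sigma$ maximizes $\langle P,C_0\rangle$. Since $\mathrm{Tr}\,M_j=0$, the value $\langle P_\sigma,M_j\rangle$ is $0$ if $\sigma_j=1$, and is $-1/(2\|u_j\|^2)$ otherwise. Lemma B.1 therefore applies with

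$$\gamma=(1-\rho)/6,\qquad \vartheta_j=\delta\theta_j/K^2 .$$

**Step 4: the information in one round.** Flipping $\sigma_j$ changes only component $j$ of the mixture. Condition on that component and on $\Omega$. If either coordinate of pair $j$ is hidden, the observed law does not change, because $\varepsilon$ is a uniform sign.

Suppose both are seen. Let $L$ be the least $l<s$ with $i(j,l)\notin\Omega$, and let $L=s$ if there is none. The observation is a fixed function of $(\zeta_l)_{l\ne L}$ and of the following pair, which is independent of those variables:

$$(\rho^L\zeta_L+\varepsilon h_j,\ \zeta')\ \text{ if }\sigma_j=1,\qquad(\rho^L\zeta_L,\ \zeta'+\varepsilon h_j)\ \text{ if }\sigma_j=-1 .$$

Compare each with $(\rho^L\zeta_L,\zeta')$. By Lemma B.3 and the triangle inequality, their Hellinger distance is at most $2C_1h_j^2\rho^{-2L}$. By convexity and subadditivity, for each choice of auxiliary coordinates,

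$$\tau_j^2\le4C_1^2\,T\alpha_jh_j^4\ \mathbb E_\Omega\big[\mathbf 1\{2j-1,2j\in\Omega\}\,\rho^{-4L}\big].\tag{5}$$

We now average over the auxiliary coordinates. They come from a pool of size at least $(1-\beta/2)d$. If $|\Omega|\le(1-\beta)d$, the fraction of the pool lying in $\Omega$ is at most $\frac{1-\beta}{1-\beta/2}\le\rho^8$. Then $\Pr(L\ge l)\le\rho^{8l}$, and the average of $\rho^{-4L}$ is at most $1/(1-\rho^4)$.

For larger masks, use (4) and $\beta$-incompleteness. Altogether, the expectation in (5) averages to at most

$$\frac1{w_j}\Big(\frac1{1-\rho^4}+\frac4{\rho^4}\Big).$$

By the choice of $\alpha_j$, we have $T\alpha_jh_j^4/w_j=\delta^2T\theta_j^2/(\alpha_jw_j)\le4\delta^2$. Jensen's inequality now bounds the average of $\tau_j$ by a constant times $\delta$. Choose $\delta$ so that this bound is at most $\gamma/2$.

**Step 5: conclusion.** Average Lemma B.1 over the auxiliary coordinates. Since $\theta_j$ is nonincreasing,

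$$R^*_\mu(T)\ge\frac{\gamma\delta}{2K^2}\,T\sum_{j\le n}\theta_j\ge\frac{\gamma\delta}{2K^2}\cdot\frac nk\cdot\frac{\Gamma_\mu(T)}2\ge\frac{\gamma\delta c_1}{8K^2}\,\Gamma_\mu(T).$$

Finally, let $\mu$ be independent with $\sum_iq_i\le(1-\beta)d$. Given that a specified pair is present, $|\Omega|$ is a sum of independent indicators with mean at most $(1-\beta)d+2$. By Hoeffding's inequality, it exceeds $(1-\beta/2)d$ with probability at most $d^{-2}$ once $d\ge d_0(\beta)$. In that case $\mu$ is $(\beta/2)$-incomplete. If $d<d_0(\beta)$, then $k$ is bounded and part (a) applies. ∎

**Proof of Corollary 4.5.** For the upper bound, output the prediction of a uniformly random round of weighted MGD. Since $\widehat P^{(t)}$ is independent of $x_t$, the excess risk equals the expected regret against the population optimum, divided by $T$. For the lower bound, use the first claim of Lemma B.1 in the constructions above.

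For sufficiency of the stated sample size, take $m=\lfloor\epsilon k/4\rfloor$. For necessity, $c_\beta\Gamma_\mu(T)\le\epsilon T$ forces the minimizing $m$ to satisfy $m\le\epsilon k/c_\beta$ and $S_m\le\epsilon^2T/c_\beta^2$. ∎

### B.3. Proof of Theorem 5.2

We first show that, for every $\mu$,

$$R^*_\mu(T,E)\ge\frac1{32}\min_{0\le m\le k}\Big\{\frac{mT}k+w_{m+1}E\Big\}.\tag{6}$$

Starting from zero, raise $z_1,z_2,\dots,z_k$ in turn up to $T/k$, subject to $\sum_jz_j/w_j\le E$. Suppose exactly $m$ of them reach $T/k$. Then $\sum_jz_j\ge mT/k$. If $m<k$, the constraint is tight and $w_{m+1}<\infty$, so also $\sum_jz_j\ge w_{m+1}E$.

Use distribution (3) with $b_j=kz_j/(4T)$. Whenever a round is biased and both coordinates of its pair are seen, the adversary displays the sample with $\xi$ redrawn uniformly. The resulting noise matrix is $0$ or $\pm M_j$, so each intervention costs at most one. The adversary stops after $\lfloor E\rfloor$ interventions.

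If it never had to stop, the law of the observations would not depend on $\sigma$. The expected number of interventions requested is $\sum_jTb_j/(kw_j)\le E/4$. By Markov's inequality, this number exceeds $E$ with probability at most $1/4$. Hence $\tau_j\le1/2$, and Lemma B.1 gives regret at least $\sum_jz_j/16$. This proves (6).

Taking the larger of the two minimizing indices shows that $\Gamma_\mu(T,E)$ is at most $\Gamma_\mu(T)$ plus the minimum in (6). Part (b) now follows from (6) and Theorems 4.4(b) and 5.1.

In part (a), every $w_j$ with $j\le k$ equals $1/p$. Theorem 4.4(a) gives the lower bound $\frac1{16}\min\{T,\sqrt{kT/p}\}$, and (6) gives $\frac1{32}\min\{T,E/p\}$. Theorem 5.1 with $m=0$, together with the trivial bound $T$, matches these. ∎

## Appendix C. Proof of Theorem 6.1

Consider the epoch that starts at round $n$. Write $\widehat S=\widehat S_{\widehat m}$ and $\widehat\Gamma=\widehat mn/k+(n\widehat S)^{1/2}$. The choice $m=k$ shows that $\widehat\Gamma\le n$.

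**Regret within an epoch.** Fix $i,l$, and abbreviate $p=p_{il}$ and $N=N_{il}\sim\mathrm{Binomial}(n-1,p)$. Shifting the index in the binomial sum gives

$$\mathbb E\frac{np}{N+1}\le1,\qquad \mathbb E\frac{n(n+1)p^2}{(N+1)(N+2)}\le1 .$$

Together with $\mathbb E[1/\widehat W_{il}]\le p+1/n$, these imply

$$\mathbb E(p\widehat W_{il})^2\le2,\qquad \mathbb E\frac{(1-p\widehat W_{il})^2}{\widehat W_{il}}\le\Big(p+\frac1n\Big)-2p+p=\frac1n .$$

With $g_t=x_tx_t^\top$, define

$$A_t=\sum_{i,l}p_{il}\widehat W_{il}(g_t)_{il}^2,\qquad B_t=\Big(\sum_{i,l}\frac{(1-p_{il}\widehat W_{il})^2}{\widehat W_{il}}(g_t)_{il}^2\Big)^{1/2}.$$

Since $g_t$ is fixed and $\|g_t\|_F\le1$, we get $\mathbb EA_t^2\le2$ and $\mathbb EB_t^2\le1/n$.

Condition on the first $n-1$ masks, and suppose $2\widehat m<k$. We repeat the proof of Theorem 4.3 with $\widehat W$ in place of $W$. The conditional mean of $\|\widehat g_t\|_{\widehat W}^2$ is at most $A_t$. Given the past, the mean of $\langle D_t,\widehat g_t\rangle_{\widehat W}$ differs from $\langle D_t,g_t\rangle$ by at most $\|D_t\|_{\widehat W}B_t\le4\widehat S^{1/2}B_t$, by Cauchy–Schwarz and Lemma 4.2.

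So (2) bounds the conditional expected regret of the epoch by

$$\widehat\Gamma\Big(2+\frac1n\sum_tA_t+\frac4{\sqrt n}\sum_tB_t\Big).$$

This bound also holds when $2\widehat m\ge k$, since then $2\widehat\Gamma\ge n$. The factor in parentheses has $L^2$ norm at most $8$. The expected regret of the epoch is therefore at most $8(\mathbb E\widehat\Gamma^2)^{1/2}$.

**Comparing the two matchings.** Fix $m<k$ with $w=w_{m+1}<\infty$; the case $m=k$ is trivial. Epochs with $n<64w\log d$ contain $O(w\log d)$ rounds in total.

In a later epoch, the Chernoff bound gives $\Pr(\widehat W_{il}>4W_{il})\le e^{-n/(16w)}$ for all $i,l>2m$. Thus $\widehat W_{il}\le4W_{il}$ for all these entries, except with probability

$$d^2e^{-n/(16w)}\le e^{-n/(32w)}\le32w/n .$$

Suppose these inequalities hold, and take $j>m$ with $2j-1\le k$. The first $2j-1$ greedy pairs of $\widehat W$ are disjoint, so one of them avoids the coordinates $1,\dots,2j-2$. Its true weight is at most $w_j$. Hence $\widehat w_{2j}\le\widehat w_{2j-1}\le4w_j$, which gives $\widehat S_{\min\{2m,k\}}\le8S_m$.

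Using $\widehat\Gamma\le n$ on the exceptional event, and $w\le S_m$,

$$(\mathbb E\widehat\Gamma^2)^{1/2}\le\frac{2mn}k+\sqrt{8nS_m}+\sqrt{32nw}\le\frac{2mn}k+9\sqrt{nS_m}.$$

Summing over $n=1,2,4,\ldots\le T$ completes the proof. ∎
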